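# Last Iterate Risk of SGD with Decaying Stepsize for Neural Networks: A Reduction to Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate of stochastic gradient descent (SGD) with a decaying stepsize is well understood for overparameterized linear regression (Wu et al., 2022a), and this model is now a standard proxy for neural network training. We prove that the proxy is exact to leading order for smooth networks of fixed width and depth on Gaussian inputs. The input dimension may be infinite, the covariance spectrum is arbitrary, all layers are trained, and the loss may be nonconvex and misspecified. Suppose that population gradient flow converges to a nondegenerate local minimum. Then the excess risk of the last iterate equals the total risk of $m$ explicit linear regression problems, where $m$ is the width of the first layer, up to an error that we bound non-asymptotically. We deduce instance-wise risk formulas with the correct leading constant, and scaling laws whose exponents do not depend on the architecture or the loss. The hypothesis on the flow holds from every initialization for logistic regression, softmax regression and monotone neurons. It holds on an open set of initializations for two-layer tanh networks.

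## 1 Introduction

Neural networks are usually trained by SGD with a stepsize that is lowered toward the end of the run, and the final iterate is the one that gets used. The sharp theory of this procedure concerns linear regression. Ge et al. (2019) showed that geometric decay is nearly minimax optimal in finite dimension. Wu et al. (2022a) obtained nearly matching upper and lower bounds that depend on the covariance spectrum and not on the dimension. Such bounds now underlie much of the theory of scaling laws and stepsize schedules (Lin et al., 2024; Paquette et al., 2024; Li et al., 2025). This work is motivated by neural networks, so one would like to know whether its formulas hold for them.

A Taylor expansion does not settle the question. In high dimension the Hessian has no spectral gap, so the slow directions remember the whole trajectory, including its nonlinear beginning. Moreover, on a nonquadratic loss, gradient noise displaces the iterates by an amount proportional to the stepsize (Bach and Moulines, 2013; Dieuleveut et al., 2020). Bounding these two effects by their size leaves errors of order $\Gamma^{-2}$ and $\gamma_0^2$ in the risk, where $\Gamma$ is the sum of the stepsizes and $\gamma_0$ is the largest one. Either error can be polynomially larger than the risk itself.

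In this paper we show that, for Gaussian inputs, the linear formulas survive both effects.

**Contributions.** Our main result (Theorem 4.1) couples SGD on a network with SGD on $m$ linear regression problems. Their covariances are multiples of the input covariance. Depth, activation, loss and labels enter only through the minimizer and two $m\times m$ matrices. The bound is two-sided and dimension-free, and it covers geometric, linear, cosine and power decay. It has two consequences, for $N$ samples and noisy labels.

- For geometric decay with $N^{-1/2}\le\gamma_0\le1/\mathrm{polylog}(N)$, the ratio of the network's risk to the linear risk tends to one. This holds for every spectrum and every target and initialization of finite norm, once the effective dimension exceeds a power of $\log N$ (Corollary 4.2).
- For power-law data, the network has the scaling law of linear regression, including its leading constant (Corollary 4.3).

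We do not prove that gradient flow converges on a general network. We show that whenever it converges to a nondegenerate minimum, the statistical behavior of SGD is determined. Proposition 4.4 verifies this hypothesis in several convex and nonconvex cases.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a finite-dimensional vector or the operator norm of a finite matrix. The $i$-th column of a matrix $\theta$ is $\theta_i$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ of the kind described after Theorem 4.1, and $X\asymp Y$ if both directions hold.

## 2 Related Work

**Problem-Dependent Bounds for Linear Regression.** Zou et al. (2021) treat averaged SGD, and Wu et al. (2022a,b) treat the last iterate. The bias and variance expressions in our linear model are the ones that they estimate. For a ReLU neuron, Wu et al. (2023) give instance-wise bounds for the GLM-tron algorithm, and negative results for SGD on Bernoulli data.

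**Stochastic Approximation beyond Least Squares.** Comparing SGD with a linear recursion is a classical idea (Polyak and Juditsky, 1992), whose usual error terms depend on the smallest eigenvalue of the Hessian. Bach and Moulines (2013) obtain a rate of order $d/N$ for logistic regression in dimension $d$ by replacing SGD with a Newton-type method. Chen et al. (2026) accelerate single-pass methods for convex generalized linear prediction. Beugnot et al. (2021) prove optimal nonparametric rates for a batch estimator with self-concordant losses. These results do not identify the risk of plain SGD in infinite dimension.

**Online SGD for Networks.** For Gaussian inputs, the mean dynamics are governed by finitely many overlaps. This structure goes back at least to Saad and Solla (1995), and our Lemma B.2 is a form of it. Ben Arous et al. (2022) and Collins-Woodfin et al. (2024) prove high-dimensional limit theorems, the latter for general covariances. Their errors are additive, and the number of steps is tied to the dimension.

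Worschech and Rosenow (2025) derive power-law convergence for two-layer networks with power-law spectra by methods of statistical mechanics. Theirs is the closest prediction that we know. Rigorous scaling laws exist for particular models, including anisotropic phase retrieval (Braun et al., 2025), shallow networks with isotropic inputs (Ren et al., 2025) and multiclass logistic regression (Tsiolis et al., 2026). Nitanda and Suzuki (2021) and Zhou et al. (2026) compare very wide networks with their tangent kernel at initialization. Our networks have fixed width, and their features may move by a constant amount.

## 3 Problem Setup and Preliminaries

**Networks.** The input $x$ has $d\le\infty$ coordinates. The first layer computes $u=Wx\in\mathbb R^m$. The biases, activations, later layers and loss are described by one function $\ell(u,\phi;y)$ with parameters $\phi\in\mathbb R^{m'}$. The population risk is $L=\mathbb E\,\ell(Wx,\phi;y)$.

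We write $x=H^{1/2}z$, where $H=\mathrm{diag}(\lambda_i)$, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\mathrm{tr}\,H\le1$. Since SGD commutes with rotations of the input, a diagonal $H$ loses no generality. Put $\theta=WH^{1/2}$, so that $Wx=\theta z$. The parameter $w=(\theta,\phi)$ lives in the Hilbert space $\mathbb H$ with norm
$$\|w\|^2=\sum_i|\theta_i|^2+|\phi|^2.$$
The matrix $W$ itself may have infinite Euclidean norm. Derivatives of $L$ are taken in $\mathbb H$.

**SGD.** We run ordinary SGD on $(W,\phi)$ from a fixed initialization, with a fresh sample at each step. With $\mathbf H(\theta,\phi):=(\theta H,\phi)$, it reads
$$w_t=w_{t-1}-\gamma_t\mathbf H\,g_t(w_{t-1}),\qquad g_t(w):=\big(\nabla_u\ell(\theta z_t,\phi;y_t)\,z_t^\top,\ \nabla_\phi\ell(\theta z_t,\phi;y_t)\big).$$
The output is $w_N$. Ordinary gradient flow on $(W,\phi)$ is the solution of $\bar w'=-\mathbf H\nabla L(\bar w)$ with $\bar w(0)=w_0$.

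**Stepsizes.** The stepsizes are deterministic. Let $\Gamma_t=\sum_{s\le t}\gamma_s$, $\Gamma=\Gamma_N$ and $\tau_{s,t}=\Gamma_t-\Gamma_s$. For $\alpha\in[0,1]$, we call the schedule *$(\eta,\alpha)$-annealed* if $\Gamma\ge1$ and
$$0\le\gamma_t\le\kappa_t:=\eta\Big(\frac{1+\tau_{t,N}}{\Gamma}\Big)^{\alpha}\qquad\text{for all }t.$$
Monotonicity is not required. Appendix A.1 checks the following examples.

- *Tail geometric decay*, as in Wu et al. (2022a): $\gamma_t=\gamma_0$ for $t\le N_1$, and $\gamma_t=\gamma_02^{-\lfloor(t-N_1)/K\rfloor}$ afterwards. Here $N_1\le N/2$ and $K=\lceil(N-N_1)/\log_2(N-N_1)\rceil$. One can take $\alpha=1$ and $\eta\asymp\gamma_0\log N$.
- *Power decay*: $\gamma_t=\gamma_0(1-t/N)^n$ with $n>0$. One can take $\alpha=n/(n+1)$ and $\eta\asymp\gamma_0$. Linear decay is the case $n=1$, and cosine decay is comparable to $n=2$.

**Assumption 3.1 (Data).** There is a $k\times d$ matrix $B$ with orthonormal rows, where $k\ge1$ and $d>k+m$, such that
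$$z=B^\top\zeta+(I-P)z',\qquad P:=B^\top B.$$
Here $z'$ has independent standard Gaussian entries and is independent of $(\zeta,y)$. Moreover, $\big\||\zeta|+|y|\big\|_{L^p}\le C_0p^{C_0}$ for all $p\ge2$.

This covers Gaussian inputs of any covariance whose labels depend on $k$ linear features. It also covers classification of Gaussian mixtures with a common covariance and finite Mahalanobis distances between the means. The network need not fit the labels.

**Assumption 3.2 (Smoothness).** The function $\ell$ is $C^3$ in $(u,\phi)$. For each $R$, its derivatives of order at most three are bounded by $C_R(1+|u|+|y|)^{C_0}$ on $\{|\phi|\le R\}$.

**Assumption 3.3 (Convergent flow).** There are a critical point $w^*=(\theta^*,\phi^*)$ and a function $\delta(T)\downarrow0$ such that $\|\bar w(T)-w^*\|\le\delta(T)$. The Hessian $J:=\nabla^2L(w^*)$ satisfies $J\succeq\mu I$ for some $\mu>0$.

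The function $L$ on $\mathbb H$ does not involve $H$, so neither does the condition on $J$. In the original coordinates the Hessian has arbitrarily small eigenvalues.

Let $\pi_i=|B_i|^2$, and for $q\ge1$ define
$$b_q(T):=\sum_i\frac{\pi_i+|\theta_{0,i}|^2}{(1+\lambda_iT)^q}.$$
This measures how much of the target and the initialization lies in directions that are still slow at time $T$.

**Assumption 3.4 (Source condition).** For some $r\in(0,1/2]$, we have $b_1(T)\le C_0(1+T)^{-2r}$ for all $T\ge0$.

This holds with $r=1/2$ if $W_0$ and $BH^{-1/2}$ have finite Frobenius norm. Smoother targets enter our bound through $b_q$ with larger $q$.

**The Linear Model.** For a covariance $G=\mathrm{diag}(G_i)$, an initial error $a$ and a noise variance $\sigma^2$, let
$$\mathcal R(G,a,\sigma^2):=\frac12\sum_i\Big[G_ia_i^2\prod_{t=1}^N(1-\gamma_tG_i)^2+\sigma^2G_i^2\sum_{t=1}^N\gamma_t^2\prod_{s>t}(1-\gamma_sG_i)^2\Big].$$
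This is the last iterate risk of linear regression with additive gradient noise. Define two $m\times m$ matrices at $w^*$:
$$A:=\mathbb E\,\nabla_u^2\ell,\qquad S:=\mathbb E\,[\nabla_u\ell\,\nabla_u\ell^\top].$$
Lemma B.2 shows that $A\succeq\mu I$. Let $(\mu_j,e_j)$ be the eigenpairs of $A$, and let $\sigma_j^2=e_j^\top Se_j/\mu_j$. Our prediction for the network is
$$\mathcal R_{\rm lin}:=\sum_{j=1}^m\mathcal R\big(\mu_jH,\ e_j^\top(W_0-W^*),\ \sigma_j^2\big).$$
The corresponding process uses the same samples as SGD:
$$U_0=\theta_0-\theta^*,\qquad U_t=U_{t-1}-\gamma_t\big(AU_{t-1}+\nabla_u\ell(\theta^*z_t,\phi^*;y_t)\,z_t^\top\big)H.$$

## 4 Main Results

### 4.1 A Two-Sided Bound

Define the variance scale
$$v:=\eta\sum_i\lambda_i\min\{\lambda_i\Gamma,\ (\lambda_i\Gamma)^{-\alpha}\}.$$

**Theorem 4.1 (Reduction to linear regression).** *Suppose that Assumptions 3.1–3.4 hold, and fix $q\ge1$. There is a constant $C$ with the following property. Let $N\ge C$, and let the schedule be $(\eta,\alpha)$-annealed with $\Gamma\ge C$ and $\eta\le(\log N)^{-C}$. Put*
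$$\mathrm{Err}^2:=(\log N)^C\Big[(\Gamma^{-2r}+\eta)\big(b_q(\Gamma)+v\big)+\eta\,\Gamma^{-\min\{2r,\alpha\}}\Big].$$
*Then there is an event $\mathcal E$ of probability at least $1-N^{-10}$ on which $L(w_N)\ge L(w^*)$ and*
$$\|w_N-w^*-(U_N,0)\|\le\mathrm{Err}.$$
*Moreover, $\mathrm{Risk}:=\mathbb E\big[(L(w_N)-L(w^*))\mathbf 1_{\mathcal E}\big]$ satisfies*
$$\big|\sqrt{\mathrm{Risk}}-\sqrt{\mathcal R_{\rm lin}}\big|\le\mathrm{Err}.$$

The constant $C$ depends only on $m,m',k,q,r,\mu$, a bound on $\|w^*\|$, the function $\delta$, and the constants in the assumptions. It does not otherwise depend on the dimension, the spectrum or the schedule. It may be exponentially large in the time that the flow takes to approach $w^*$.

The quantities $b_q(\Gamma)$ and $v$ are the natural scales of the linear bias and variance, and they are multiplied by the small factor $\Gamma^{-2r}+\eta$. For geometric decay and $r=1/2$, the remaining term is $\mathrm{polylog}(N)/N$, the cost of estimating a few extra parameters.

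The indicator is there because SGD on a loss of polynomial growth can diverge on rare events. If $\phi$ is absent and $\nabla_u\ell$ is bounded, as in logistic regression, it can be dropped. In that case $L(w_N)-L(w^*)$ has $L^2$ norm $O(N)$, so the complement of $\mathcal E$ contributes $O(N^{-4})$.

### 4.2 Instance-Wise Risk under Geometric Decay

In the two corollaries we assume $S\ne0$, and constants may also depend on $\mathrm{tr}\,S$.

**Corollary 4.2 (Arbitrary spectra).** *Suppose that Assumptions 3.1–3.4 hold with $r=1/2$. There is a constant $C$ such that the following holds for $N\ge C$. Use tail geometric decay with $N^{-1/2}\le\gamma_0\le(\log N)^{-C}$, and let $\mathrm{DIM}:=\sum_i\min\{1,(\lambda_i\Gamma)^2\}$. Then*
$$\Big|\sqrt{\mathrm{Risk}/\mathcal R_{\rm lin}}-1\Big|^2\le(\log N)^C\Big(\gamma_0+\frac1{\mathrm{DIM}}\Big).$$

No regularity of the spectrum or the target is required. Once $1/\gamma_0$ and $\mathrm{DIM}$ exceed a suitable power of $\log N$, the upper and lower bounds agree in their leading constant.

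### 4.3 Scaling Laws

**Corollary 4.3 (Power laws).** *Suppose that Assumptions 3.1–3.3 hold with $d=\infty$ and $\lambda_i\asymp i^{-a}$, where $a>1$. Suppose that for some $r_0>0$ and all $0<\lambda\le\lambda_1$,*
$$\sum_{\lambda_i\le\lambda}(\pi_i+|\theta_{0,i}|^2)\lesssim\lambda^{2r_0}\lesssim\sum_{\lambda_i\le\lambda}|\theta_{0,i}-\theta_i^*|^2.$$
*Use power decay with $n>a-1$, and let $N^{-1+c}\le\gamma_0\le(\log N)^{-C}$, where $c>0$ is fixed and $C$ is large enough. Then, as $N\to\infty$,*
$$\mathrm{Risk}=(1+o(1))\,\mathcal R_{\rm lin}\asymp(\gamma_0N)^{-2r_0}+\frac{(\gamma_0N)^{1/a}}N.$$
*In particular, if $r_0>(a-1)/(2a)$, the best such $\gamma_0$ gives $\mathrm{Risk}\asymp N^{-2ar_0/(2ar_0+1)}$.*

The architecture and the loss thus affect the constants but not the exponents, in line with the observations of Hestness et al. (2017). There is no saturation as $r_0$ grows.

### 4.4 Examples

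**Proposition 4.4 (Convergent flows).** *Suppose that Assumptions 3.1 and 3.2 hold.*

1. *Let $w^*$ be a critical point with $J\succeq\mu I$. The set of initializations whose flow converges to $w^*$ is open and contains a ball of dimension-free radius around $w^*$. If $L$ is convex, this set is all of $\mathbb H$.*

*Now let $z$ be standard Gaussian, and let the labels come from a teacher $w^*$ of the same form as the model. In regression, the label noise is independent and centered.*

2. *Assumption 3.3 holds from every initialization for logistic regression, and for softmax regression with one logit fixed at zero.*
3. *It holds from every initialization for $\ell=\frac12(\chi(u)-y)^2$, provided that $\chi'$ is bounded between two positive constants.*
4. *For $\ell=\frac12(\sum_j\phi_j\tanh u_j-y)^2$, the teacher satisfies $J\succeq\mu I$ for some $\mu>0$ whenever the rows of $\theta^*$ are linearly independent and every $\phi_j^*$ is nonzero.*

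An initialization with independent standard Gaussian entries has full support in $\mathbb H$. In case 4 it therefore satisfies Assumption 3.3 with positive probability.

## 5 Overview of the Proof Techniques

**Main Challenges and Proof Techniques.** Gaussian integration by parts shows that column $i$ of the error $\Delta=w-w^*$ has mean drift
$$-\lambda_i\big(A(w)\Delta_i^\theta+D(w)B_i\big),$$
with small matrices $A(w)$ and $D(w)$ that are shared by all columns. The nonlinearity can therefore move a slow column only in proportion to what that column already contains, or to $B_i$. This turns additive errors into relative ones.

The difficulty is that $D(w)$ is of first order in the error. It feeds back on the dynamics with a gain that need not be small.

### 5.1 The Overlap Error

The first-order part of $D(w)$ depends only on a finite-dimensional projection of $\Delta$, which we call the overlap error. We analyze it with the full Hessian, which absorbs the feedback exactly. The source condition then gives a memory kernel of order $(1+\tau)^{-1-r}$. This kernel is integrable, whereas a general direction only gives $(1+\tau)^{-1}$. As a result, apart from its own noise, the overlap error is a small fraction of the recent total error (Lemma C.1).

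### 5.2 The Remaining Directions

We analyze the columns in the eigenbasis of $H$, treating $D(w_t)$ as a given input (Lemma C.2). The same kernel appears. An induction over time closes the two estimates and bounds the error at every step (Lemma C.4). Inserting that bound once more shows that each nonlinear term is of lower order.

## 6 Concluding Remarks

For smooth networks of fixed size on Gaussian inputs, the last iterate theory of linear regression describes SGD near every nondegenerate minimum that gradient flow reaches. The result does not cover growing width, manifolds of minima, ReLU activations or stepsizes of constant order. We make no claim for inputs outside Assumption 3.1. Degenerate minima seem the most interesting next case, since the noise can then move the network along the set of minima and change $A$ during training.

## A Examples for the Assumptions

### A.1 Schedules

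Let $\gamma_0\le1$ and $\Gamma\ge1$, so that $\Gamma\le\gamma_0N\le N$.

For geometric decay and $t\le N-K$, each of the next $K$ stepsizes is at least $\gamma_t/2$. Hence
$$\gamma_t\le2\tau_{t,N}/K\lesssim\gamma_0\log N\cdot\tau_{t,N}/\Gamma.$$
For $t>N-K$, we have $\gamma_t\lesssim\gamma_0/N\le\gamma_0/\Gamma$. Also $\Gamma\gtrsim\gamma_0N/\log N$.

For power decay, $\Gamma\asymp\gamma_0N$, and $\tau_{t,N}\gtrsim\gamma_0N(1-t/N)^{n+1}$ for $t\le N-2$. This gives $\gamma_t\lesssim\gamma_0(\tau_{t,N}/\Gamma)^{n/(n+1)}$. The last two stepsizes are at most $\gamma_0N^{-n}\le\gamma_0\Gamma^{-n/(n+1)}$.

### A.2 Proof of Proposition 4.4

*Part 1.* By Lemma B.1, on a ball of dimension-free radius, $L$ is convex and $L(w)-L(w^*)\asymp\|w-w^*\|^2$. Since $L$ decreases along the flow, a flow started in a smaller ball stays in this ball.

Fix $T\ge1$. Let $\tilde w$ agree with $w_0$ on the columns with $\lambda_i<1/T$, and with $w^*$ on all other coordinates. Then
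$$\|\tilde w-w^*\|^2+\frac{\|\mathbf H^{-1/2}(w_0-\tilde w)\|^2}T\lesssim E(T):=\sum_i\frac{|\theta_{0,i}-\theta_i^*|^2}{1+\lambda_iT}+\frac{|\phi_0-\phi^*|^2}T,$$
and $E(T)\to0$. Along the flow, convexity gives
$$\tfrac12\big(\|\mathbf H^{-1/2}(\bar w-\tilde w)\|^2\big)'=-\langle\nabla L(\bar w),\bar w-\tilde w\rangle\le L(\tilde w)-L(\bar w).$$
Integrating over $[0,T]$ and using the monotonicity of $L(\bar w)$ yields $L(\bar w(T))-L(w^*)\lesssim E(T)$. So the flow converges. The set of convergent initializations is open by continuous dependence on $w_0$.

If $L$ is convex, the same inequality holds for every $w_0$. Convexity and local quadratic growth then give convergence.

*Part 3.* Here $\langle\nabla L(w),w-w^*\rangle\gtrsim\|w-w^*\|^2\asymp L(w)-L(w^*)$ and $\|\nabla L(w)\|\lesssim\|w-w^*\|$. Hence
$$\langle\nabla L(w),w-\tilde w\rangle\ge c\,(L(w)-L(w^*))-C\|\tilde w-w^*\|^2,$$
and the previous argument applies. Also $J\succeq(\inf\chi')^2I$.

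*Parts 2 and 4.* Let the rows of $B$ span the row space of $\theta^*$ (take any unit row if $\theta^*=0$). Since $(I-P)z$ is centered and independent of $(\theta^*z,y)$, the Hessian splits into two blocks. It acts as $A$ on the pairs $(\theta,0)$ with $\theta P=0$, and the complementary block is finite-dimensional. It suffices to show that both blocks are positive definite.

In Part 2 this follows from $\nabla^2_u\ell\succ0$, and Part 1 then applies.

In Part 4 we use a standard linear independence argument (compare Fukumizu, 1996; Zhong et al., 2017). The vector $u=\theta^*z$ has a positive density on $\mathbb R^m$. The functions $\phi_j^*\tanh'u_j$ are linearly independent, so $A\succ0$. A null vector of the other block consists of $M\in\mathbb R^{m\times m}$ and $c\in\mathbb R^m$ such that
$$\sum_j\phi_j^*(Mu)_j\tanh'u_j+\sum_jc_j\tanh u_j=0\qquad\text{for all }u.$$
Set $u_j=0$ and send the other coordinates to infinity along a ray on which none of them vanishes. All terms stay bounded except possibly $\phi_j^*(Mu)_j$. As the ray is arbitrary, $M_{jl}=0$ for $l\ne j$. Now keep only $u_j$ nonzero. Letting $u_j\to\infty$ gives $c_j=0$, and then $M_{jj}=0$. ∎

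## B Preliminaries

Put $b=b_q$, $\beta=\min\{2r,\alpha\}$ and $\nu=\mu/2$. Let $\Pi(\theta,\phi):=(\theta P,\phi)$, an orthogonal projection of finite rank. Write
$$\Delta_t=w_t-w^*,\qquad\rho_t=\|\Delta_t\|,\qquad o_t=\|\Pi\Delta_t\|,$$
and let $\Delta^\theta$ denote the first block of $\Delta$. An $m\times m$ matrix acts on this block by left multiplication. Let $\mathbb B$ be the ball of radius $R:=1+\delta(0)$ around $w^*$.

We take $N$ large. Then $\gamma_t\le\kappa_t\le2\eta$ is smaller than any fixed constant, and $\Gamma\le N$. We use freely that $b$ is nonincreasing and that
$$b(T/3)\lesssim b(T),\qquad(1+T)^{-q}\le b(T)\lesssim(1+T)^{-2r}.$$

Define $A(w)=\mathbb E\nabla_u^2\ell(\theta z,\phi;y)$ and $n_t(w)=g_t(w)-\nabla L(w)$.

**Lemma B.1 (Regularity).** *On $\mathbb B$, the derivatives of $L$ of order at most three are $O(1)$, $|A(w)|\lesssim1$, and $|A(w)-A|\lesssim\|w-w^*\|$. For a constant $c$, all $\psi\in\mathbb H$ and all $p\ge2$,*
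$$\|\langle n_t(w),\psi\rangle\|_{L^p}\lesssim p^c\|\psi\|,\qquad\|\langle n_t(w)-n_t(w^*),\psi\rangle\|_{L^p}\lesssim p^c\|w-w^*\|\,\|\psi\|.$$

*Proof.* Assumption 3.1 gives $\big\||\theta z|\big\|_{L^p}\lesssim p^{c'}\|\theta\|$ for every $\theta$. Each claim follows from Assumption 3.2, the mean value theorem and Hölder's inequality. ∎

**Lemma B.2 (Gaussian structure).** *We have $A\succeq\mu I$ and $\theta^*(I-P)=0$. The operator $J$ commutes with $\Pi$ and equals $A$ on the kernel of $\Pi$. For $w\in\mathbb B$ and $\Delta=w-w^*$,*
$$\nabla_\theta L(w)=A(w)\Delta^\theta+D(w)B,\qquad|D(w)|\lesssim\|\Pi\Delta\|+\|\Delta\|^2.$$

*Proof.* Gaussian integration by parts in $z'$ gives
$$\nabla_\theta L(w)(I-P)=A(w)\,\theta(I-P).\tag{1}$$
Since $d>k+m$, there is a unit vector $a$ orthogonal to the rows of $B$ and of $\theta^*$. The variable $a^\top z$ is standard Gaussian and independent of $(\theta^*z,y)$. So the quadratic form of $J$ at $(ea^\top,0)$ is $e^\top Ae$, which proves $A\succeq\mu I$. Evaluating (1) at $w^*$ now gives $\theta^*(I-P)=0$.

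Thus $(I-\Pi)\nabla L(w)=A(w)(I-\Pi)\Delta$. Differentiating at $w^*$ gives $(I-\Pi)J=A(I-\Pi)$. The right side is self-adjoint, so $J$ commutes with $\Pi$.

Finally, set $D(w)=(\nabla_\theta L(w)-A(w)\Delta^\theta)B^\top$. The identity follows from (1). The bound follows from $\Pi\nabla L(w)=J\Pi\Delta+O(\|\Delta\|^2)$. ∎

In particular, $|\Delta^\theta_{0,i}|^2\lesssim\pi_i+|\theta_{0,i}|^2$.

**Lemma B.3 (Concentration).** *There is $\Lambda_0=(\log N)^{O(1)}$, with $\Lambda_0\ge1$, such that the following holds. Let $M_s$ be deterministic Hilbert–Schmidt operators on $\mathbb H$. Let $I_s$ be indicators that are determined by the first $s-1$ samples and vanish unless $w_{s-1}\in\mathbb B$. Then, with probability at least $1-N^{-20}$,*
$$\Big\|\sum_sI_sM_sn_s(w_{s-1})\Big\|\le\Lambda_0\Big(\sum_s\|M_s\|_{\rm HS}^2\Big)^{1/2}.$$
*Suppose that $I_s$ also vanishes unless $\rho_{s-1}\le a_s$, for deterministic $a_s$. Then the same bound holds for $n_s(w_{s-1})-n_s(w^*)$, with $a_s^2\|M_s\|_{\rm HS}^2$ on the right.*

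*Proof.* Expand in an orthonormal basis. By Minkowski's inequality and Lemma B.1, the $s$-th summand has $L^p$ norm $\lesssim p^c\|M_s\|_{\rm HS}$, with an extra factor $a_s$ in the second case.

For martingale differences $d_s$ in a Hilbert space and $p\ge2$, Burkholder (1988) gives
$$\Big\|\sum_s d_s\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_s\|d_s\|^2\Big)^{1/2}\Big\|_{L^p}\le p\Big(\sum_s\|d_s\|_{L^p}^2\Big)^{1/2}.$$
Take $p=20\ln N$ and apply Markov's inequality. ∎

Define
$$\omega_{s,t}=\frac{\gamma_s}{(1+\tau_{s,t})^{1+r}},\qquad V_t(\lambda)=\lambda^2\sum_{s\le t}\gamma_s^2e^{-\nu\lambda\tau_{s,t}},\qquad V_t=\sum_iV_t(\lambda_i).$$

**Lemma B.4 (Sums).** *We have $\sum_{s\le t}\gamma_s/(1+\tau_{s,t})\lesssim\log N$ and $\sum_{s\le t}\omega_{s,t}\lesssim1$. For $\lambda\le1$,*
$$V_t(\lambda)\lesssim\lambda\kappa_t+\eta\lambda\min\{\lambda\Gamma,(\lambda\Gamma)^{-\alpha}\}.$$
*Hence $V_t\lesssim\kappa_t+v\lesssim\eta$.*

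*Proof.* The numbers $\tau_{s,t}$ have gaps $\gamma_s\le1$, so the first two sums are comparable to integrals. In the same way,
$$\sum_s\gamma_s\lambda e^{-\nu\lambda\tau_{s,t}}\big(1+(\lambda\tau_{s,t})^\alpha\big)\lesssim1.$$
Subadditivity of $T\mapsto T^\alpha$ gives
$$\gamma_s\le\kappa_s\le\kappa_t+\eta(\tau_{s,t}/\Gamma)^\alpha\qquad(s\le t).\tag{2}$$
Therefore $V_t(\lambda)\lesssim\lambda\kappa_t+\eta\lambda(\lambda\Gamma)^{-\alpha}$. Also $V_t(\lambda)\le2\eta\Gamma\lambda^2$. ∎

For $\Gamma_t\ge1$, let $t'$ be the last index with $\Gamma_{t'}\le\Gamma_t/2$. Then $t'<t$, $\Gamma_{t'}\ge\Gamma_t/3$ and $\tau_{t',t}\ge\Gamma_t/2$.

## C Proof of Theorem 4.1

### C.1 The Noise Events

Let $n_s$ equal $n_s(w_{s-1})$ if $w_0,\dots,w_{s-1}\in\mathbb B$, and zero otherwise. Write $n_{s,i}$ for column $i$ of its first block. Define
$$F_{s,t}(\lambda)=\prod_{s<j\le t}(I-\gamma_j\lambda A),\qquad Z_{t,i}=-\sum_{s\le t}\gamma_s\lambda_iF_{s,t}(\lambda_i)\,n_{s,i}.$$
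Note that $|F_{s,t}(\lambda)|\le e^{-\mu\lambda\tau_{s,t}}$. By Lemma B.3, the following hold for all $s\le t\le N$, outside an event of probability $O(N^{-18})$:
$$\Big\|\sum_{j\le t}\gamma_j\mathbf Hn_j\Big\|\lesssim\Lambda_0\sqrt{\eta\Gamma_t},\tag{3}$$
$$\sum_ie^{-\nu\lambda_i\tau_{s,t}}|Z_{s,i}|^2\lesssim\Lambda_0^2V_t.\tag{4}$$
We add $O(N)$ further events in Lemma C.1 and one in Section C.5. The event $\mathcal E$ is the intersection of all of them, so $\mathbb P(\mathcal E)\ge1-N^{-10}$.

For any fixed $T$,
$$\max_{t:\,\Gamma_t\le T}\|w_t-\bar w(\Gamma_t)\|\le C_T\Lambda_0\sqrt\eta.\tag{5}$$
Indeed, let $\mathrm{dist}_t$ denote this distance. While the earlier iterates lie in $\mathbb B$, the Lipschitz bound on $\nabla L$ and (3) give
$$\mathrm{dist}_t\lesssim\sum_{s\le t}\gamma_s\,\mathrm{dist}_{s-1}+\eta T+\Lambda_0\sqrt{\eta T}.$$
Gronwall's inequality yields the bound in (5). For large $N$ this bound is less than $1$, so by induction the iterates do stay in $\mathbb B$.

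### C.2 The Overlap Error

**Lemma C.1.** *On $\mathcal E$, if $\Gamma_t\ge1$ and $w_0,\dots,w_{t-1}\in\mathbb B$, then*
$$o_t\lesssim\Gamma_t^{-r}\rho_{t'}+\sum_{t'<s\le t}\omega_{s,t}\,\rho_{s-1}^2+\Lambda_0\sqrt{\kappa_t}.$$

*Proof.* Let $\mathcal K=J^{1/2}\mathbf HJ^{1/2}$ and $\Phi_{s,t}=\prod_{s<j\le t}(I-\gamma_j\mathcal K)$. The operator $\mathcal K$ is bounded and positive semidefinite. Hence $\|\mathcal K^a\Phi_{s,t}\|\lesssim(1+\tau_{s,t})^{-a}$ for $0\le a\le3/2$.

Let $\psi$ be a unit vector in the range of $\Pi$. We claim that
$$\|\mathcal K^a\Phi_{s,t}J^{1/2}\psi\|\lesssim(1+\tau_{s,t})^{-a-r},\qquad a\in\{0,1\}.\tag{6}$$
Put $T=1+\tau_{s,t}$ and write $\psi=\psi'+\mathbf H^{1/2}\psi''$, where $\psi'$ keeps the columns with $\lambda_i<1/T$. Column $i$ of $\psi$ has squared norm at most $\pi_i$. So
$$\|\psi'\|^2+\|\psi''\|^2/T\lesssim b_1(T)+1/T\lesssim T^{-2r}.$$
Since $(J^{1/2}\mathbf H^{1/2})(J^{1/2}\mathbf H^{1/2})^\top=\mathcal K$, the left side of (6) is at most a constant times
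$$\|\mathcal K^a\Phi_{s,t}\|\,\|\psi'\|+\|\mathcal K^{a+1/2}\Phi_{s,t}\|\,\|\psi''\|.$$
This proves (6).

Write $\nabla L(w_{s-1})=J\Delta_{s-1}+R_s$, where $\|R_s\|\lesssim\rho_{s-1}^2$. The vectors $X_s=J^{1/2}\Delta_s$ satisfy
$$X_s=(I-\gamma_s\mathcal K)X_{s-1}-\gamma_s\mathcal KJ^{-1/2}(R_s+n_s).$$
Solving from time $t'$ gives
$$\langle\Delta_t,J\psi\rangle=\langle X_{t'},\Phi_{t',t}J^{1/2}\psi\rangle-\sum_{t'<s\le t}\gamma_s\big\langle R_s+n_s,\ J^{-1/2}\mathcal K\Phi_{s,t}J^{1/2}\psi\big\rangle.$$
By (6), the first term and the terms with $R_s$ obey the stated bound.

For the noise, note that $\gamma_s\le\kappa_t(1+\tau_{s,t})^\alpha$, so
$$\sum_s\gamma_s^2(1+\tau_{s,t})^{-2-2r}\lesssim\kappa_t.$$
Lemma B.3 thus bounds the noise term by $O(\Lambda_0\sqrt{\kappa_t})$. We include this bound in $\mathcal E$ for every $t$ and every $\psi$ in a fixed orthonormal basis of the range of $\Pi$.

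Finally, $J$ commutes with $\Pi$, so $o_t\le\|\Pi J\Delta_t\|/\mu$. The range of $\Pi$ has dimension $mk+m'$, and the lemma follows. ∎

### C.3 The Columns

Choose $\varepsilon_1\le1$ so that $A(w)\succeq\nu I$ whenever $\|w-w^*\|\le\varepsilon_1$. Choose $T_0\ge1$ with $\delta(T_0)\le\varepsilon_1/2$. From now on, constants may depend on $T_0$.

Call $t$ *good* if every $s<t$ satisfies $w_s\in\mathbb B$, and also satisfies $\rho_s\le\varepsilon_1$ when $\Gamma_s\ge T_0$. Put $\bar\rho_t=\Gamma_t^{-1}\sum_{s\le t}\gamma_s\rho_{s-1}$. Let $F_{0,t}\Delta_0^\theta$ be the matrix with columns $F_{0,t}(\lambda_i)\Delta^\theta_{0,i}$.

**Lemma C.2.** *On $\mathcal E$, if $t$ is good and $\Gamma_t\ge1$, then*
$$\|\Delta_t^\theta-Z_t-F_{0,t}\Delta_0^\theta\|\lesssim\bar\rho_t\sqrt{b(\Gamma_t)}+\Lambda_0\sqrt{V_t}\sum_{s\le t}\frac{\gamma_s\rho_{s-1}}{1+\tau_{s,t}}+\sum_{t'<s\le t}\omega_{s,t}\big(o_{s-1}+\rho_{s-1}^2\big).$$

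*Proof.* Write $A_s=A(w_s)$, $D_s=D(w_s)$ and $Y_s=\Delta_s^\theta-Z_s$. By Lemma B.2,
$$Y_{s,i}=(I-\gamma_s\lambda_iA_{s-1})Y_{s-1,i}-\gamma_s\lambda_i\big[(A_{s-1}-A)Z_{s-1,i}+D_{s-1}B_i\big].$$
Let $Q_{s,t}(\lambda)$ be the time-ordered product of $I-\gamma_j\lambda A_{j-1}$ over $s<j\le t$. A factor with $\Gamma_{j-1}\ge T_0$ has norm at most $1-\nu\gamma_j\lambda$. The other factors have norm $1+O(\gamma_j)$, and their stepsizes sum to at most $T_0+1$. Hence $|Q_{s,t}(\lambda)|\lesssim e^{-\nu\lambda\tau_{s,t}}$.

Solving the recursion writes $Y_t-F_{0,t}\Delta_0^\theta$ as a sum of three terms.

*The initial error.* We have
$$Q_{0,t}-F_{0,t}=-\sum_{s\le t}\gamma_s\lambda\,Q_{s,t}(A_{s-1}-A)F_{0,s-1},$$
whose norm is $\lesssim\bar\rho_t\,\lambda\Gamma_te^{-\nu\lambda\Gamma_t}$. Applied to $\Delta_0^\theta$, it contributes $O(\bar\rho_t\sqrt{b(\Gamma_t)})$.

*The term with $Z$.* For $\lambda\le1$ we have $\lambda^2e^{-\nu\lambda\tau}\lesssim(1+\tau)^{-2}$. By the triangle inequality and (4), the contribution is at most a constant times
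$$\sum_{s\le t}\gamma_s\rho_{s-1}\Big(\sum_i\lambda_i^2e^{-2\nu\lambda_i\tau_{s,t}}|Z_{s-1,i}|^2\Big)^{1/2}\lesssim\Lambda_0\sqrt{V_t}\sum_{s\le t}\frac{\gamma_s\rho_{s-1}}{1+\tau_{s,t}}.$$

*The term with $D$.* Since $\sum_i\pi_i\lambda_i^2e^{-2\nu\lambda_i\tau}\lesssim b(\tau)/(1+\tau)^2$, the contribution is at most a constant times
$$\sum_{s\le t}\gamma_s|D_{s-1}|\frac{\sqrt{b(\tau_{s,t})}}{1+\tau_{s,t}}.$$
For $s\le t'$, use $\tau_{s,t}\ge\Gamma_t/2$ and $|D_{s-1}|\lesssim\rho_{s-1}$. These terms total $O(\bar\rho_t\sqrt{b(\Gamma_t)})$. For $s>t'$, use $b(\tau)\lesssim(1+\tau)^{-2r}$ and $|D_{s-1}|\lesssim o_{s-1}+\rho_{s-1}^2$. ∎

### C.4 A Bound at All Times

Put $\Lambda=\Lambda_0\log N$ and $f=\sqrt{\eta\Gamma^{-\beta}}$, and define the envelope
$$h_t=\sqrt{b(\Gamma_t)}+\Lambda\sqrt{\kappa_t+v}+\Lambda^3f.$$

**Lemma C.3.** *If $\Gamma_t\ge1$, then*
$$\Gamma_t^{-r}h_{t'}\lesssim\Gamma_t^{-r}h_t+\Lambda f,\qquad\sum_{t'<s\le t}\omega_{s,t}h_{s-1}\lesssim h_t,\qquad\sum_{t'<s\le t}\omega_{s,t}\sqrt{\kappa_{s-1}}\lesssim\sqrt{\kappa_t}+f\log N.$$

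*Proof.* Let $t'\le s\le t$. Then $b(\Gamma_s)\lesssim b(\Gamma_t)$. Since $\beta\le\alpha$ and $\tau_{s,t}\le\Gamma$, inequality (2) gives $\kappa_s\le\kappa_t+f^2(1+\tau_{s,t})^\beta$. Thus
$$h_s\lesssim h_t+\Lambda f(1+\tau_{s,t})^{\beta/2}.$$
The three claims follow from $\beta/2\le r$, Lemma B.4 and $\Lambda f\log N\le h_t$. ∎

**Lemma C.4.** *There is a constant $M$ such that, on $\mathcal E$, every $t\le N$ is good and satisfies $\rho_t\le Mh_t$.*

*Proof.* We have $\rho_t\le\|\Delta_t^\theta\|+o_t$. Also $\|F_{0,t}\Delta_0^\theta\|^2\lesssim b(\Gamma_t)$, and (4) gives $\|Z_t\|^2\lesssim\Lambda_0^2V_t$. Use $\rho_{s-1}\le R$ in the first two terms of Lemma C.2. For good $t$ with $\Gamma_t\ge1$, we obtain
$$\rho_t\lesssim h_t+o_t+\sum_{t'<s\le t}\omega_{s,t}\big(o_{s-1}+\rho_{s-1}^2\big).\tag{7}$$

Let $\varepsilon_0\le\varepsilon_1$, and let $T_1\ge9T_0$ satisfy $T_1^{-r}\le\varepsilon_0$ and $\delta(T_1/9)\le\varepsilon_0/2$. Suppose that $\Lambda^{-2}\le\varepsilon_0$. Consider a good $t$ with $\Gamma_t>T_1$, and suppose that all $s<t$ satisfy
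$$\rho_s\le Mh_s,\qquad\text{and}\qquad\rho_s\le\varepsilon_0\ \text{ if }\ \Gamma_s\ge T_1/9.\tag{8}$$

For $t'\le s\le t$, Lemma C.1 at time $s$ involves only indices $j<s$ with $\Gamma_j\ge T_1/9$. So Lemmas C.1 and C.3 give
$$o_s\lesssim M(\Gamma_s^{-r}+\Lambda^{-2}+\varepsilon_0)h_s+h_s\lesssim(1+\varepsilon_0M)h_s.$$
Also $\rho_s^2\le\varepsilon_0Mh_s$ for $t'\le s<t$. Substituting into (7) and using Lemma C.3 again gives
$$\rho_t\le C_*(1+\varepsilon_0M)h_t,\tag{9}$$
where $C_*$ does not depend on $\varepsilon_0$, $T_1$ or $M$.

Now fix the parameters in the following order.

1. Take $\varepsilon_0=\min\{\varepsilon_1,1/(2C_*)\}$, and then $T_1$ as above.
2. Take $M=\max\{2C_*,\ R(1+T_1)^{q/2}\}$.
3. Take $T_2\ge T_1$ with $M\sqrt{b(T_2)}\le\varepsilon_0/2$.
4. Take $N$ so large that $\Lambda^{-2}\le\varepsilon_0$, that the bound in (5) for $T=T_2$ is at most $\varepsilon_0/2$, and that $M(\Lambda\sqrt{\kappa_t+v}+\Lambda^3f)\le\varepsilon_0/2$ for all $t$.

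The last step is possible because $\eta\le(\log N)^{-C}$ with $C$ large.

We prove (8) and goodness by induction on $t$. If $\Gamma_t\le T_1$, then (5) gives $\rho_t\le R\le Mh_t$. If $\Gamma_t>T_1$, then (9) gives $\rho_t\le Mh_t$. It remains to check the second part of (8) at time $t$, and that $t+1$ is good. When $\Gamma_t\le T_2$, both follow from (5). When $\Gamma_t>T_2$, both follow from $\rho_t\le Mh_t\le\varepsilon_0$. ∎

### C.5 Completing the Proof

Put $\varepsilon=\Gamma^{-r}+\Lambda^3\sqrt\eta$. Lemma C.4 gives
$$\rho_t\lesssim h_t\lesssim(1+\Gamma_t)^{-r}+\Lambda^3\sqrt\eta.$$
Hence $h_t\lesssim\varepsilon$ whenever $\Gamma_t\ge\Gamma/9$. Since $r\le1/2$, we also have
$$\bar\rho_N\lesssim\varepsilon,\qquad\sum_{s\le N}\frac{\gamma_s\rho_{s-1}}{1+\tau_{s,N}}\lesssim\varepsilon\log N,\qquad\sum_{s\le N}\gamma_sh_{s-1}^2\lesssim\Gamma\varepsilon^2\log N.\tag{10}$$

**The nonlinear terms.** Let $N'$ denote $t'$ for $t=N$. For $N'\le s\le N$, Lemmas C.1 and C.3 give
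$$o_s+\rho_s^2\lesssim\varepsilon h_s+\Lambda f+\Lambda\sqrt{\kappa_s}.\tag{11}$$
Note that $\kappa_N=\eta\Gamma^{-\alpha}\le f^2$. Insert (10) and (11) into Lemma C.2 and apply Lemma C.3. Since $|\phi_N-\phi^*|\le o_N$, we obtain
$$\big\|\Delta_N-(Z_N+F_{0,N}\Delta_0^\theta,\ 0)\big\|\lesssim\varepsilon h_N+\Lambda^2f.\tag{12}$$

**The multiplicative noise.** We have $U_N=F_{0,N}\Delta_0^\theta+Z_N^*$, where $Z^*$ is defined like $Z$ with $n_s(w^*)$ in place of $n_s$. Apply the second part of Lemma B.3 with $a_s=Mh_{s-1}$ and
$$I_s=\mathbf 1\{w_{s-1}\in\mathbb B,\ \rho_{s-1}\le a_s\},$$
and include the resulting event in $\mathcal E$. The constant $M$ was chosen without reference to this event. By Lemma C.4, every $I_s$ equals one on $\mathcal E$. Therefore
$$\|Z_N-Z_N^*\|^2\lesssim\Lambda_0^2\sum_s\gamma_s^2h_{s-1}^2\sum_i\lambda_i^2e^{-2\mu\lambda_i\tau_{s,N}}.$$
In this sum, the terms with $s>N'$ total $O(\varepsilon^2V_N)$. By (10), the others total at most a constant times
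$$\varepsilon^2\log N\cdot\eta\Gamma\sum_i\lambda_i^2e^{-\mu\lambda_i\Gamma}\lesssim\varepsilon^2v\log N.$$
So $\|Z_N-Z_N^*\|\lesssim\varepsilon h_N$. Together with (11) and (12), this gives
$$\|\Delta_N-(U_N,0)\|+o_N+\rho_N^2\lesssim\Lambda^4\Big[(\Gamma^{-r}+\sqrt\eta)\sqrt{b(\Gamma)+v}+f\Big].\tag{13}$$
This proves the coupling bound.

**The risk.** Write $\|\theta\|_A^2=\sum_i\theta_i^\top A\theta_i$ and $\|\Delta\|_J^2=\langle\Delta,J\Delta\rangle$. Taylor's theorem gives
$$\big|2(L(w_N)-L(w^*))-\|\Delta_N\|_J^2\big|\lesssim\rho_N^3.$$
Since $\rho_N\lesssim\varepsilon$ is small and $J\succeq\mu I$, the excess risk is nonnegative on $\mathcal E$. Moreover, $\sqrt{2(L(w_N)-L(w^*))}$ is within $O(\rho_N^2)$ of $\|\Delta_N\|_J$. By Lemma B.2, $\|\Delta_N\|_J$ is within $O(o_N)$ of $\|\Delta_N^\theta\|_A$.

By (13) and the triangle inequality in $L^2$, the difference between $\sqrt{\mathrm{Risk}}$ and $\big(\tfrac12\mathbb E[\|U_N\|_A^2\mathbf 1_{\mathcal E}]\big)^{1/2}$ is at most a constant times the right side of (13).

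The inequality in the proof of Lemma B.3 with $p=4$ gives $\mathbb E\|U_N\|^4\lesssim1$. So removing the indicator changes the expectation by $O(N^{-5})$. This is $O(f^2)$, because $f^2\ge\eta/\Gamma\ge1/(2N)$.

It remains to compute $\mathbb E\|U_N\|_A^2$. The noise terms in $U$ are independent and centered. At $w^*$, the vector $\nabla_u\ell$ is a function of $(\zeta,y)$. So column $i$ of the noise has covariance
$$\mathbb E[\nabla_u\ell\,\nabla_u\ell^\top z_i^2]=(1-\pi_i)S+\mathbb E[\nabla_u\ell\,\nabla_u\ell^\top(B_i^\top\zeta)^2]=S+O(\pi_i).$$
With $S$ in place of this covariance, diagonalizing $A$ gives exactly $\frac12\mathbb E\|U_N\|_A^2=\mathcal R_{\rm lin}$. By Lemma B.4, the correction is at most a constant times
$$\sum_i\pi_iV_N(\lambda_i)\lesssim\eta\Gamma^{-\alpha}\le f^2.$$
Since $|\sqrt X-\sqrt Y|\le\sqrt{|X-Y|}$, the theorem follows. ∎

## D Proofs of the Corollaries

We first record two bounds on the linear risk. Fix an eigenvalue $G=\mu_j\lambda_i$. The Cauchy–Schwarz inequality and telescoping give
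$$G^2\sum_t\gamma_t^2\prod_{s>t}(1-\gamma_sG)^2\ge\frac1N\Big(1-\prod_t(1-\gamma_tG)\Big)^2\gtrsim\frac{\min\{1,(\lambda_i\Gamma)^2\}}N.$$
Also $\prod_t(1-\gamma_tG)\gtrsim1$ when $\lambda_i\le1/\Gamma$. Since $S\ne0$, these facts and Lemma B.4 yield
$$\sum_{\lambda_i\le1/\Gamma}|\theta_{0,i}-\theta_i^*|^2+\frac{\mathrm{DIM}}N\ \lesssim\ \mathcal R_{\rm lin}\ \lesssim\ b(\Gamma)+v+\eta\Gamma^{-\alpha}.\tag{14}$$

### D.1 Proof of Corollary 4.2

Here $\alpha=2r=1$. By Appendix A.1, the following bounds hold up to powers of $\log N$:
$$\eta\lesssim\gamma_0,\qquad\frac\eta\Gamma\lesssim\frac1N,\qquad v=\frac\eta\Gamma\,\mathrm{DIM}\lesssim\frac{\mathrm{DIM}}N,\qquad b(\Gamma)\lesssim\frac1\Gamma\lesssim\frac1{\gamma_0N}\le\gamma_0.$$
Thus $\mathrm{Err}^2\le(\log N)^{O(1)}(\gamma_0\,\mathrm{DIM}+1)/N$. Divide by the lower bound in (14). ∎

### D.2 Proof of Corollary 4.3

Take $q>\max\{1,2r_0\}$. Summing over dyadic ranges of eigenvalues gives $b(T)\lesssim(1+T)^{-2r_0}$. The same summation verifies Assumption 3.4 with $r=r_0$ when $r_0<1/2$, and with any $r<1/2$ otherwise. In the second case, choose $r$ so that $1-2r<1/a$.

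We have $\eta\asymp\gamma_0$, $\Gamma\asymp\gamma_0N\ge N^c$ and $1-\alpha=1/(n+1)<1/a$. Hence $\mathrm{DIM}\asymp\Gamma^{1/a}$ and
$$v=\frac\eta\Gamma\sum_i\min\{(\lambda_i\Gamma)^2,(\lambda_i\Gamma)^{1-\alpha}\}\asymp\frac{\Gamma^{1/a}}N.$$
The term $\eta\Gamma^{-\alpha}\asymp\Gamma^{1-\alpha}/N$ is smaller than $v$ by a power of $N$. So (14) gives
$$\mathcal R_{\rm lin}\asymp\Gamma^{-2r_0}+\Gamma^{1/a}/N.$$

If $r=r_0$, then $\eta\Gamma^{-2r}\lesssim\eta\,\mathcal R_{\rm lin}$. Otherwise $\eta\Gamma^{-2r}\asymp\Gamma^{1-2r}/N$ is also smaller than $v$ by a power of $N$. In both cases,
$$\mathrm{Err}^2\le(\log N)^{O(1)}\big(\gamma_0+N^{-c'}\big)\,\mathcal R_{\rm lin}$$
for some $c'>0$. This is $o(\mathcal R_{\rm lin})$ when the exponent $C$ in the corollary is large enough.

Finally, the two terms of $\mathcal R_{\rm lin}$ balance at $\Gamma\asymp N^{a/(2ar_0+1)}$. This choice is admissible when $r_0>(a-1)/(2a)$, and it gives the stated rate. ∎
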